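# DETERMINISTIC FIRST-ORDER METHODS CANNOT ATTAIN THE KRYLOV RATE ON STABLE NONLINEAR SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear saddle-point system with condition number $\kappa$ can be solved to relative error $\varepsilon$ with $O(\kappa\log(1/\varepsilon))$ matrix–vector products. We consider nonlinear systems, not necessarily monotone, whose residual is bi-Lipschitz with ratio $\kappa$. In sufficiently high dimension, every deterministic first-order method needs $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ evaluations in the worst case, even when the residual is a gradient and the constraints are linear. If a constant skew-symmetric term is allowed, with the adjoint residual also bi-Lipschitz and available, the lower bound rises to $\Omega(\kappa^2(\log\kappa)^{-13}\log(1/\varepsilon))$. An inexact Uzawa algorithm attains this second bound up to logarithmic factors.

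*2020 Mathematics subject classification*: primary 65H10; secondary 65F10, 65Y20.

*Keywords and phrases*: nonlinear saddle-point problems, inexact Uzawa algorithm, inf-sup stability, Krylov methods, lower bounds.

## 1. Introduction

We study how quickly an iterative method can solve

$$H(x,y)=\begin{bmatrix}F(x)+B^Ty-f\\ Bx-Cy-g\end{bmatrix}=0, \tag{1.1}$$

where $F$ is Lipschitz continuous, $B$ has full row rank and $C$ is symmetric positive semidefinite. Mixed discretizations and equality-constrained variational problems both lead to this system.

Inexact Uzawa algorithms for linear $F$ were analysed in [2, 6]. Chen [4] and Hu and Zou [7] treated strongly monotone nonlinear $F$. Li, Huang and Li [9] replaced the nonlinear inner solve by one linearized step. Their local rates depend on spectral bounds for the Jacobians and on the size of the linearization error. This raises the question of how much can be guaranteed from spectral bounds alone.

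For linear problems the answer is known. If the preconditioned matrix has singular values in $[\mu,L]$ and $\kappa=L/\mu$, then $O(\kappa)$ products per digit suffice. One uses MINRES [13] in the symmetric case and conjugate gradients on the normal equations in general. This order is optimal [5, 11]. No block has to be definite, which is why inf-sup stability leads directly to mesh-independent solvers [10].

The nonlinear counterpart of the singular value bound is

$$\mu\|z-z'\|\le\|H(z)-H(z')\|\le L\|z-z'\|\qquad\text{for all }z,z'. \tag{1.2}$$

Nonmonotone equations with symmetric nonsingular Jacobians were treated in [1, 8] under continuity assumptions on the Jacobian. Su, Zhang and Zhao [15, 16] recently removed such assumptions and obtained global, dimension-independent linear convergence for uniformly nondegenerate gradient maps. We know of no earlier lower bound under (1.2) beyond the one inherited from linear systems. It is therefore natural to ask whether some nonlinear version of MINRES needs only $O(\kappa)$ evaluations per digit.

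We prove that no deterministic first-order method has this property. The table gives the worst-case number of evaluations per digit, uniformly in the dimension and up to constant factors. In the last row, $K$ is a constant skew-symmetric matrix, and $\nabla\mathcal L(z)-Kz$ also satisfies (1.2) and may be evaluated.

| Residual $H(z)$ | Lower bound | Upper bound |
|---|---|---|
| affine | $\kappa$ | $\kappa$ |
| $\nabla\mathcal L(z)$ | $\kappa^{3/2}$ (Theorem 3.4) | $\kappa^2$ |
| $\nabla\mathcal L(z)+Kz$ | $\kappa^2/(\log\kappa)^{13}$ (Theorem 4.4) | $\kappa^2$ (Theorem 4.5) |

The two nonlinear lower bounds are our main results. They use the resisting oracle of Nemirovsky and Yudin [12] and zero chains in the sense of Carmon et al. [3]. Related lower bounds are known for Polyak–Łojasiewicz functions [18] and for systems built from one scalar equation [17], but those classes do not impose (1.2).

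The difficulty is that a long chain normally makes a problem ill-conditioned. We overcome it with nonlinear shortcuts across parts of the chain. A shortcut improves the conditioning, but it does not reveal its far end until a method has reached that end along the chain.

Section 2 defines the problems and the methods. Sections 3 and 4 treat the symmetric and nonsymmetric cases, and Section 5 states what remains open.

## 2. Algorithms

All norms are Euclidean, $(\cdot,\cdot)$ is the inner product, and $t_+=\max\{t,0\}$. A fixed symmetric positive-definite block-diagonal preconditioner can be absorbed into the inner product.

Given a continuously differentiable function $\mathcal L$ and a skew-symmetric matrix $K$, put

$$H(z)=\nabla\mathcal L(z)+Kz,\qquad H^\dagger(z)=\nabla\mathcal L(z)-Kz. \tag{2.1}$$

The class $\mathcal K_\kappa$ consists of the finite-dimensional problems for which both maps satisfy (1.2) with $L/\mu\le\kappa$. The subclass with $K=0$ is denoted by $\mathcal S_\kappa$.

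Each such problem has a unique solution $z^*$, by invariance of domain. For continuously differentiable $H$, Hadamard's theorem shows that the assumption means precisely that every Jacobian has its singular values in $[\mu,L]$.

An *evaluation* at $z$ returns $\mathcal L(z)$, $H(z)$ and $H^\dagger(z)$. A *deterministic first-order method* starts from $z_0=0$ and chooses $z_k$ as an arbitrary function of the evaluations at $z_0,\dots,z_{k-1}$. It may know $\mu$, $L$, the dimensions and the splitting $z=(x,y)$.

REMARK 2.1. Evaluations at $(x,0)$ and $(0,y)$ give separate access to the blocks of (1.1). The definition thus includes Uzawa methods with first-order inner solvers, extragradient and momentum methods, Anderson acceleration, quasi-Newton updates and finite-difference Newton–Krylov methods. All inner evaluations are counted, while storage and arithmetic are free. Direct solves with the Jacobian are not included.

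The following method will provide the upper bound.

ALGORITHM 1. Given $z_0$, set $w_0=0$ and compute, for $k=0,1,\dots$,

$$\begin{cases}
w_{k+1}=\dfrac1{8L}\big[H(z_k+w_k)+H(z_k-w_k)\big],\\[2mm]
z_{k+1}=z_k-\dfrac1{4L}\big[H^\dagger(z_k+w_{k+1})-H^\dagger(z_k-w_{k+1})\big].
\end{cases} \tag{2.2}$$

This is an inexact Uzawa algorithm, with one inner step, for the saddle function

$$\Phi(z,w)=\tfrac12\big[\mathcal L(z+w)-\mathcal L(z-w)\big]+(Kz,w)-2L\|w\|^2. \tag{2.3}$$

Differences of values of $\mathcal L$ were used as merit functions in [14], and paired descent and ascent steps were used for $K=0$ in [16].

## 3. Convergence analysis for symmetric problems

Suppose that the coordinates of a problem are arranged in an ordered list of groups. Let $V_i$ be the span of the first $i$ groups, with $V_0=\{0\}$ and with $V_i$ the whole space for large $i$. The problem is a *zero chain* if $H$ and $H^\dagger$ map $V_i$ into $V_{i+1}$ for every $i$.

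We begin with the standard rotation argument, in a form that preserves the block structure.

LEMMA 3.1. *Consider a zero chain in $\mathcal K_\kappa$ with variables $(x,y)$, where $y$ may be absent, and with $\mu\le1\le L$. Append $x',y'\in\mathbb R^k$ to $x$ and $y$, and add $(x',y')$ to $\mathcal L$. For every deterministic first-order method, there is a block-diagonal orthogonal change of variables of this enlarged problem for which the error of the $k$th iterate is at least $\operatorname{dist}(z^*,V_k)$.*

PROOF. Denote the enlarged potential by $\widetilde{\mathcal L}$. We construct an orthogonal matrix $U$ and present the problem with potential $\widetilde{\mathcal L}(U^Tz)$ and skew part $UKU^T$, where $K$ is extended by zero.

Let $W_{i,j}$ be the span of $V_i$ and the first $j$ coordinates of both $x'$ and $y'$. The two enlarged residuals map $W_{i,j}$ into $W_{i+1,j}$.

Suppose that $U$ has been fixed on $W_{i,i}$ and that $z_0,\dots,z_i\in UW_{i,i}$. This holds for $i=0$. Extend $U$ to $W_{i+1,i}$ as an isometry in each block. The evaluations at $z_0,\dots,z_i$ are now fixed, and therefore so is $z_{i+1}$. The space $W_{i+1,i+1}$ has one more coordinate in each block. We can thus extend $U$ again so that $z_{i+1}\in UW_{i+1,i+1}$.

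After $k$ steps, complete $U$ to a block-diagonal orthogonal matrix. The original coordinates of $U^Tz_k$ lie in $V_k$, which proves the claim. □

This enlargement and rotation preserve $\mu$, $L$, $\|z^*\|$ and the form (1.1).

We now construct the hard problem. Fix integers $m\ge2$ and $N\ge1$, and let

$$c=m^{-1/2},\qquad q=1-m^{-2}.$$

There are $N$ cells. Cell $j$ has $2m+2$ coordinates, in the order

$$a_j,\ y_{j,1},\ p_{j,1},\ y_{j,2},\ \dots,\ p_{j,m-1},\ y_{j,m},\ b_j,\ u_j. \tag{3.1}$$

Each coordinate forms a group. The $y_{j,i}$ make up $y$, and the other coordinates make up $x$. With the abbreviations $p_{j,0}=ca_j$ and $p_{j,m}=cb_j$, define

$$(Bx)_{j,i}=p_{j,i-1}-p_{j,i}\qquad(1\le i\le m).$$

This matrix has full row rank. Set

$$w_j=a_j-b_j,\qquad P_j=(2w_j-a_j-u_j)_+,\qquad M_j=(-2w_j+a_j-u_j)_+,$$

and, with $u_0=0$,

$$J(x)=\sum_{j=1}^N\Big[a_j(u_j-qu_{j-1})+\tfrac12P_j^2-\tfrac12M_j^2-w_j|w_j|\Big]. \tag{3.2}$$

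Take $\mathcal L=J(x)+(y,Bx)-a_1$. Then $H=\nabla\mathcal L$ has the form (1.1) with $F=\nabla J$, $C=0$ and $g=0$. With $a_{N+1}=0$, its components are

$$\begin{aligned}
H_{a_j}&=u_j-qu_{j-1}+P_j+M_j-2|w_j|+cy_{j,1}-\delta_{j1},\\
H_{y_{j,i}}&=p_{j,i-1}-p_{j,i},\\
H_{p_{j,i}}&=y_{j,i+1}-y_{j,i},\\
H_{b_j}&=-2(P_j+M_j)+2|w_j|-cy_{j,m},\\
H_{u_j}&=a_j-qa_{j+1}-P_j+M_j.
\end{aligned} \tag{3.3}$$

LEMMA 3.2. *Problem (3.3) is a zero chain. It is solved by $u_j=q^{j-1}$, with all other coordinates zero.*

PROOF. We must show that each component after the first vanishes whenever the preceding coordinate and all later coordinates vanish. This is immediate for the first three lines of (3.3).

If $b_j=u_j=0$, then $w_j=a_j$, $P_j=(a_j)_+$ and $M_j=(-a_j)_+$. Consequently

$$P_j-M_j=a_j,\qquad P_j+M_j=|w_j|,$$

which settles the last two lines. At the stated solution $P_j=M_j=w_j=0$, and substitution gives $H=0$. □

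LEMMA 3.3. *Problem (3.3) satisfies (1.2) with $L=13$ and $\mu=1/(16m^2)$, for every $N$.*

PROOF. The bilinear terms of $\mathcal L$ have a Hessian with absolute row sums at most 3. Almost everywhere, the Hessians of $\frac12P_j^2$ and $\frac12M_j^2$ lie between $0$ and $6I$, and that of $w_j|w_j|$ has norm 4. The nonlinear terms of different cells involve different variables. Hence $L=3+6+4$ is valid.

For the lower bound, let $\Delta$ denote the difference of a quantity between two arbitrary points. Put $r=\Delta H$ and $R=\|r\|$. Summing the constraint rows in cell $j$ gives $c\,\Delta w_j=\sum_i r_{y_{j,i}}$, so

$$\|\Delta w\|\le mR. \tag{3.4}$$

The multipliers and $|w_j|$ cancel from the combination

$$\sigma_j:=r_{a_j}+r_{b_j}+c\sum_{i=1}^{m-1}r_{p_{j,i}}
=\Delta u_j-q\Delta u_{j-1}-\Delta P_j-\Delta M_j .$$

Since $c^2(m-1)\le1$, we have $\|\sigma\|^2+\|r_u\|^2\le3R^2$.

Write $E^2=\|\Delta u\|^2+\|\Delta a\|^2$ and $D^2=\|\Delta P\|^2+\|\Delta M\|^2$. A shift of the index $j$ has norm at most one, and therefore

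$$(\sigma,\Delta u)+(r_u,\Delta a)\ge(1-q)E^2+(\Delta P,-\Delta a-\Delta u)+(\Delta M,\Delta a-\Delta u).$$

The inequality $(s_+-t_+)(s-t)\ge(s_+-t_+)^2$ shows that the last two terms sum to at least $D^2-2(\Delta w,\Delta P-\Delta M)$. By (3.4),

$$(E/m)^2+D^2\le\sqrt3\,RE+2\sqrt2\,mRD\le\sqrt{11}\,mR\,\big((E/m)^2+D^2\big)^{1/2}.$$

It follows that

$$E\le\sqrt{11}\,m^2R,\qquad D\le\sqrt{11}\,mR. \tag{3.5}$$

It remains to recover the other coordinates. We have $\Delta b=\Delta a-\Delta w$ and $\Delta p_{j,i}=c\Delta a_j-\sum_{l\le i}r_{y_{j,l}}$. Thus

$$\|\Delta b\|,\ \|\Delta p\|\le E+mR\le5m^2R.$$

The $b_j$ row gives

$$c|\Delta y_{j,m}|\le|r_{b_j}|+2|\Delta P_j|+2|\Delta M_j|+2|\Delta w_j|,$$

and the $p$ rows give $\Delta y_{j,i}=\Delta y_{j,m}-\sum_{l\ge i}r_{p_{j,l}}$. Using (3.4), (3.5) and $m\ge2$, we obtain

$$\|\Delta y\|\le m\big(R+2\sqrt2D+2mR\big)+mR\le13m^2R.$$

Altogether, $\|\Delta z\|^2\le(11+25+25+169)m^4R^2\le(16m^2R)^2$. □

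We shall use the following estimate twice. Suppose that $z^*$ is supported on $N$ disjoint sets of coordinates, with norms on these sets proportional to $q^{j-1}$. If $z$ vanishes on the sets with $j>j_0$, and $N\ge j_0+1/(1-q)$, then

$$\frac{\|z-z^*\|}{\|z^*\|}\ge q^{j_0}\big(1-q^{2(N-j_0)}\big)^{1/2}\ge0.9\,q^{j_0}. \tag{3.6}$$

THEOREM 3.4. *Let $\kappa\ge832$, $m=\lfloor\sqrt{\kappa/208}\rfloor$ and $k\ge1$. There are dimensions in which, for every deterministic first-order method, some problem in $\mathcal S_\kappa$ satisfies*

$$\|z_k-z^*\|\ge\tfrac12\exp(-k/m^3)\,\|z_0-z^*\|. \tag{3.7}$$

*The problem has the form (1.1), with $F$ a piecewise linear gradient, $C=0$ and $g=0$. In particular, relative error $\varepsilon\le1/4$ requires $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ evaluations in the worst case.*

PROOF. Take $N=k+m^2$. By Lemma 3.3, problem (3.3) belongs to $\mathcal S_\kappa$. Every vector in $V_k$ has $u_j=0$ for $j>j_0:=\lfloor k/(2m+2)\rfloor$. Since $q\ge\exp(-2/m^2)$, we have $q^{j_0}\ge\exp(-k/m^3)$. The result follows from Lemmas 3.1 and 3.2 and from (3.6). □

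REMARK 3.5. The proof of Lemma 3.3 uses only the ranges of the slopes of $t_+$ and $|t|$. It therefore applies to every matrix in the convex hull of the Jacobians. Every linearization of the hard problem, including those given by Clarke's generalized Jacobian, can be solved with $O(\kappa)$ products per digit.

REMARK 3.6. The kinks are not essential. Replace $t_+$ by an even mollification $\phi$, and replace $|w|$ in (3.3) by $\phi(w)+\phi(-w)$. Add the constant $2\phi(0)$ to each $H_{a_j}$. The result is a $C^\infty$ gradient. Since $0\le\phi'\le1$ and $\phi(t)-\phi(-t)=t$, it is still a zero chain and still satisfies Lemma 3.3. Its solution tends to $z^*$ as the mollifier shrinks, so (3.7) also holds for smooth $F$.

## 4. Convergence analysis for nonsymmetric problems

A skew-symmetric linear term allows us to nest the shortcuts. The basic nonlinearity is

$$\Theta(u,w)=\int_0^w(u-|s|)_+\,ds,$$

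whose derivatives are

$$\Theta_w=(u-|w|)_+,\qquad \Theta_u=\max\{-u_+,\min\{w,u_+\}\}. \tag{4.1}$$

Its gradient is 2-Lipschitz and vanishes when $u=0$.

We define recursively certain functions $\Lambda(\xi,\eta;t)$, with $\xi,\eta\in\mathbb R^n$ and $t\in\mathbb R$, which we call *lines of length $n$*. The pairs $(\xi_i,\eta_i)$ are their *sites*.

The basic line is $\xi_1(\eta_1-t)$, of length one. Given a line $\Lambda$ and a number $G\ge2$, put $c=1/G$ and form the *cell*

$$\zeta(ca-\eta_1)+\Lambda(\xi,\eta;b)+cub+\Theta\big(u,(1-c^2)a-t\big). \tag{4.2}$$

Its sites, in order, are $(\zeta,a)$, the sites of $\Lambda$, and $(u,b)$.

For $0<q\le1$, add $N$ copies of this cell in separate variables, replacing $t$ in cell $j<N$ by $qa_{j+1}$. The sum $\Lambda^{N,q}$ is a line of length $N(n+2)$. The first entries of its sites form its vector $\xi$, and the second entries form its vector $\eta$.

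A *linearization* of a line replaces every term $\Theta(u,w)$ by $\alpha uw$, with a separate $\alpha\in[0,1]$ for each term. It has the form $(\eta,A\xi)-t\,o(\xi)$, where $A$ is a square matrix and $o$ is linear. We say that a line has *gain* $G$ if, for every linearization, the equation $A\xi=\nu e_1+r$ implies

$$|o(\xi)-T\nu|\le G\|r\|,\qquad\|\xi\|\le G|\nu|+G^2\|r\| \tag{4.3}$$

for some $T\in[0,1]$. The basic line has every gain $G\ge1$.

LEMMA 4.1. *Every line has the following properties, where $t=0$ in (ii)–(iv).*

*(i) Its gradient is 12-Lipschitz.*

*(ii) If $(\xi,\eta)$ is supported on the first $i$ sites, then $\nabla_{\xi,\eta}\Lambda$ is supported on the first $i+1$ sites.*

*(iii) Each difference with $\eta$ fixed satisfies $\Delta\nabla_\eta\Lambda=A\Delta\xi$ for some linearization. Each difference with $\xi$ fixed satisfies $\Delta\nabla_\xi\Lambda=A^T\Delta\eta$ for some linearization.*

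*(iv) If $q=1$ at every stage, there is a vector $\hat\xi$ such that $\nabla_\eta\Lambda=\nu e_1$ and $-\partial_t\Lambda=\nu$ at $(\xi,\eta)=(\nu\hat\xi,0)$, for all $\nu\ge0$.*

PROOF. Expand the line into the bilinear terms and $\Theta$ terms used above. Each term has a 4-Lipschitz gradient, and each variable occurs in at most three terms. This gives (i).

A bilinear term couples only equal or consecutive sites. A $\Theta$ term has zero gradient unless its $u$ is nonzero, and it involves no variable beyond the site following that of $u$. This gives (ii).

By (4.1), $\Theta_w$ is nondecreasing and 1-Lipschitz in $u$, and $\Theta_u$ is nondecreasing and 1-Lipschitz in $w$. This gives (iii).

Property (iv) follows by induction, taking $(\zeta,\xi,u)=\nu(c,c\hat\xi,1)$ in every cell. The derivatives of (4.2) with respect to $a$, $\eta$, $b$ and $t$ are then $\nu$, $0$, $0$ and $-\nu$. □

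LEMMA 4.2. *Let $\Lambda$ have gain $G\ge2$, use this $G$ in (4.2), and put $\beta=G^2$ and $\theta=1-\beta^{-2}$.*

*(a) If $N\le\beta^2$, then $\Lambda^{N,1}$ has gain $9\beta$.*

*(b) For every $N$, each linearization of $\Lambda^{N,\theta}$ satisfies $\|A^{-1}\|\le23\beta^2$.*

PROOF. First consider one linearized cell with input $\nu$ and with residual $(r_a,r_\eta,r_b)$ of norm $\rho$. Its equations are

$$c\zeta+(1-c^2)\alpha u=\nu+r_a,\qquad A\xi=\zeta e_1+r_\eta,\qquad cu=o(\xi)+r_b,$$

and its output is $\omega=\alpha u$. By (4.3), $c^2u=Tc\zeta+e$ with $|e|\le2\rho$. Define

$$\gamma=\frac1{c^2+(1-c^2)T\alpha},\qquad\tau=\gamma T\alpha\in[0,1].$$

Then $\gamma=\tau+(1-\tau)\beta$, so

$$1\le\gamma\le\beta,\qquad\gamma^2\le1+\beta^2(1-\tau). \tag{4.4}$$

Solving for $u$ and $\zeta$ gives

$$u=\gamma\big[T(\nu+r_a)+e\big],\qquad c\zeta=\gamma\big[c^2(\nu+r_a)-(1-c^2)\alpha e\big].$$

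Hence $|u|\le\gamma(|\nu|+3\rho)$ and $G|\zeta|\le\gamma(|\nu|+3\beta\rho)$. Since $\|\xi\|\le G|\zeta|+\beta\rho$, it follows that

$$|\omega-\tau\nu|\le3\gamma\rho,\qquad\|(\zeta,\xi,u)\|\le3\gamma|\nu|+10\beta^2\rho. \tag{4.5}$$

The first inequality lets us write $\omega=\tau\nu+(1-\tau)h+h'$ with $|h|\le3\beta\rho$ and $|h'|\le3\rho$. By convexity, $(\omega-h')^2\le\tau\nu^2+h^2$. Also, $\theta\omega^2\le(\omega-h')^2+\beta^2h'^2$. Therefore

$$\theta\omega^2\le\tau\nu^2+18\beta^2\rho^2. \tag{4.6}$$

In $\Lambda^{N,q}$ the cells have inputs $\nu_1=\nu$ and $\nu_{j+1}=q\omega_j$. Their residuals satisfy $\sum_j\rho_j^2=R^2$, where $R=\|r\|$. From now on, $\xi$ denotes the vector of the whole line.

(a) Multiply (4.6) for cell $j$ by $\theta^{j-1}$ and sum over initial ranges of $j$. Since $\theta^N\ge1/4$, we obtain

$$\max_{j\le N+1}\nu_j^2\le4S,\qquad\sum_{j\le N}(1-\tau_j)\nu_j^2\le4S,\qquad S=\nu^2+18\beta^2R^2. \tag{4.7}$$

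By (4.4), $\sum_j\gamma_j^2\nu_j^2\le8\beta^2S$. Then (4.5) gives

$$\|\xi\|\le9\beta|\nu|+46\beta^2R.$$

The numbers $\nu_j-\nu\prod_{i<j}\tau_i$ also satisfy the first inequality in (4.5), now with zero initial input. That inequality was all that (4.6) and (4.7) required. Hence

$$\Big|\omega_N-\nu\prod_{i\le N}\tau_i\Big|\le\sqrt{72}\,\beta R\le9\beta R.$$

These two estimates prove (a).

(b) Take $\nu_1=0$. Now $\theta\omega_j^2=\nu_{j+1}^2/\theta$, so summing (4.6) gives

$$\sum_{j\le N}(\theta^{-1}-\tau_j)\nu_j^2\le18\beta^2R^2.$$

Since $\theta^{-1}\ge1+\beta^{-2}$, inequality (4.4) yields $\sum_j\gamma_j^2\nu_j^2\le18\beta^4R^2$. By (4.5), $\|\xi\|\le23\beta^2R$. □

LEMMA 4.3. *For every $G\ge2$, there is a line with gain $G$, built with $q=1$ throughout, whose length satisfies*

$$n\ge(G/36)^4(\log 9G)^{-13}.$$

PROOF. Choose $\ell\ge0$ such that $18\le(9G)^{2^{-\ell}}<324$, and define $G_i$ by $9G_i=(9G)^{2^{i-\ell}}$. Then $2\le G_0<36$, $G_{i+1}=9G_i^2$ and $G_\ell=G$.

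Start from the basic line and apply Lemma 4.2(a) with $N=\lfloor G_i^4\rfloor$, for $i=0,\dots,\ell-1$. Each step multiplies the length by at least

$$\tfrac{15}{16}G_i^4\ge2^{-13}(G_{i+1}/G_i)^4.$$

The product telescopes, and $2^\ell\le\log9G$. □

THEOREM 4.4. *There are absolute constants $\kappa_0$ and $c_1$ with the following property. For $\kappa\ge\kappa_0$ and $k\ge1$, there are dimensions in which, for every deterministic first-order method, some piecewise linear problem in $\mathcal K_\kappa$ satisfies*

$$\|z_k-z^*\|\ge\tfrac12\exp\!\Big(-\frac{c_1k(\log\kappa)^{13}}{\kappa^2}\Big)\|z_0-z^*\|. \tag{4.8}$$

PROOF. Define $G$ by $\kappa=52000\,G^4$, and choose $\kappa_0$ so that $G\ge2$. Let $\Lambda$ be the line of Lemma 4.3, of length $n$. With $\beta$ and $\theta$ as in Lemma 4.2, put

$$N=k+\lceil\beta^2\rceil,\qquad Q(\xi,\eta)=\Lambda^{N,\theta}(\xi,\eta;0).$$

For $z=(\xi,\eta,v)$, define

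$$\mathcal L=Q(\xi,\eta)-\eta_1+\tfrac12(v,\xi+\eta),\qquad Kz=\tfrac12(v,-v,\eta-\xi).$$

The matrix $K$ is skew-symmetric, and

$$H=\big(\nabla_\xi Q+v,\ \nabla_\eta Q-e_1,\ \eta\big),\qquad
H^\dagger=\big(\nabla_\xi Q,\ \nabla_\eta Q-e_1+v,\ \xi\big).$$

Both maps are 13-Lipschitz by Lemma 4.1(i).

Let $R=\|\Delta H\|$. The third component gives $\|\Delta\eta\|\le R$. The second component, with Lemma 4.1(i) and (iii), gives $\|A\Delta\xi\|\le13R$ for some linearization. By Lemma 4.2(b), $\|\Delta\xi\|\le299\beta^2R$. The first component then gives

$$\|\Delta v\|\le R+12(\|\Delta\xi\|+\|\Delta\eta\|).$$

Thus $\|\Delta z\|\le4000\beta^2R$. The same argument applies to $H^\dagger$, with $\xi$ and $\eta$ exchanged and $A^T$ in place of $A$. The problem therefore belongs to $\mathcal K_\kappa$.

By Lemma 4.1(ii), it is a zero chain with groups $(\xi_i,\eta_i,v_i)$. Since $Q(\xi,0)=0$, the calculation for Lemma 4.1(iv) identifies its solution. We have $\eta=v=0$, and the part of $\xi$ in cell $j$ is $\theta^{j-1}(c,c\hat\xi,1)$.

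A vector in $V_k$ vanishes on all cells after $j_0=\lceil k/(n+2)\rceil$. By (3.6) and $\theta\ge15/16$,

$$\operatorname{dist}(z^*,V_k)\ge\tfrac12\exp\!\big(-2k/(nG^4)\big)\|z^*\|.$$

Lemma 4.3 bounds $nG^4$ below by an absolute constant times $\kappa^2(\log\kappa)^{-13}$. Lemma 3.1 completes the proof. □

The exponent 2 in this theorem cannot be increased.

THEOREM 4.5. *For every problem in $\mathcal K_\kappa$ and every $z_0$, Algorithm 1 satisfies*

$$\|H(z_k)\|\le4\exp\!\big(-k/(24\kappa^2)\big)\|H(z_0)\|. \tag{4.9}$$

*It therefore reaches relative error $\varepsilon\le1/4$ with $O(\kappa^2\log(\kappa/\varepsilon))$ evaluations.*

PROOF. Scale the problem so that $L=1$, and put $\bar H(z,w)=\frac12[H(z+w)+H(z-w)]$. This map is 1-Lipschitz in $(z,w)$. From (2.3),

$$\nabla_w\Phi=\bar H-4w,\qquad\nabla_z\Phi=\tfrac12\big[H^\dagger(z+w)-H^\dagger(z-w)\big].$$

Write $h_k=z_{k+1}-z_k$ and $d_k=w_{k+1}-w_k$. The Lipschitz bounds and (2.2) give

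$$\begin{aligned}
\Phi(z_{k+1},w_{k+1})-\Phi(z_k,w_{k+1})&\le-\tfrac32\|h_k\|^2,\\
\Phi(z_{k+1},w_{k+2})-\Phi(z_{k+1},w_{k+1})&\le\tfrac52\|d_{k+1}\|^2,\\
16\|d_{k+1}\|^2&\le\|h_k\|^2+\|d_k\|^2.
\end{aligned}$$

Consequently $E_k=\Phi(z_k,w_{k+1})+4\|d_k\|^2$ satisfies

$$E_{k+1}\le E_k-\|h_k\|^2-3\|d_k\|^2. \tag{4.10}$$

The quantity $\Phi(z,w)+2\|w\|^2$ is the inner product of $w$ with the mean of $H$ over the segment $[z-w,z+w]$. This mean lies within $\|w\|/2$ of $\bar H(z,w)$. Moreover, $\|\bar H(z_k,w_{k+1})-4w_{k+1}\|\le\|d_k\|$. It follows that

$$\|w_{k+1}\|^2+\tfrac72\|d_k\|^2\le E_k\le3\|w_{k+1}\|^2+\tfrac92\|d_k\|^2. \tag{4.11}$$

Applying (1.2) to $H^\dagger$ gives $\|h_k\|\ge\|w_{k+1}\|/(2\kappa)$. By (4.10) and (4.11),

$$E_{k+1}\le\Big(1-\frac1{12\kappa^2}\Big)E_k.$$

Finally, $E_0\le\frac12\|H(z_0)\|^2$ and $\|H(z_k)\|\le5\|w_{k+1}\|+\|d_k\|\le\sqrt{26E_k}$. This proves (4.9). The error bound follows from (1.2), and each step uses four evaluations. □

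## 5. Concluding remarks

For deterministic first-order methods, the optimal dimension-independent exponent of $\kappa$ is 1 for linear problems and 2 on $\mathcal K_\kappa$. On the gradient class $\mathcal S_\kappa$ we have shown that it lies between $3/2$ and $2$, but we have not determined it. The proof of Theorem 4.4 uses the skew term to control $\eta$ before $\xi$, and we have no substitute for that step when $K=0$.

The lower bounds use dimensions that grow with the number of evaluations. They do not cover randomized methods or exact Newton solves. Nor do they contradict the results of [4, 7, 9], since $F$ is not monotone in our examples. They show that any dimension-independent guarantee of the Krylov rate for a deterministic first-order method must use some structure beyond stability of the linearizations.
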